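# Sharp consistency conditions for minimum description length change-point estimation in generalized integer-valued autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines when the minimum description length (MDL) procedure based on the Poisson quasi-likelihood is consistent for multiple change-points generalized integer-valued autoregressive (MCP-GINAR) processes. Sheng and Wang (2023) required moments of order $8+\eta$ for strong consistency and $4+\eta$ for weak consistency. We show that strong consistency is governed by the moment $\mathrm E[X^2/\log(e+X)]$ and an explicit index $\rho$. It holds if the moment is finite and $\rho<1$, and fails with probability one if the moment is infinite or $\rho>1$. Weak consistency holds if and only if $\mathrm E\min(X,x)^2=o(\log x)$. Both results allow infinite variance. We also show that dividing the quasi-likelihood by the sample dispersion index gives a criterion that is strongly consistent as soon as $\mathrm E[X\sqrt{\log(e+X)}]<\infty$.

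**Keywords:** GINAR($p$) model · multiple change-points · minimum description length · strong consistency · infinite variance

## 1 Introduction

Thinning operators provide a standard way to build autoregressions for counts. The first-order model of Al-Osh and Alzaid (1987) uses Bernoulli counting variables, and Latour (1998) treated general counting variables and arbitrary order.

**Definition 1.** A GINAR($p$) process is the causal, strictly stationary solution of
$$X_t=W_{t,0,1}+\sum_{l=1}^p\sum_{i=1}^{X_{t-l}}W_{t,l,i},\qquad t\in\mathbb Z.\tag{1.1}$$
The $W_{t,l,i}$ are independent and take nonnegative integer values, and $W_{t,l,i}$ is distributed as $W_l$. The innovation $W_0$ has mean $\gamma\in(0,\infty)$. For $l\ge1$ the counting variable $W_l$ has mean $\alpha_l\in(0,1)$, and $\sum_l\alpha_l<1$.

To describe structural changes, Sheng and Wang (2023) joined several such processes end to end.

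**Definition 2.** Fix $0=\lambda_0^0<\lambda_1^0<\dots<\lambda_{m^0+1}^0=1$, and put $\tau_j^0=[n\lambda_j^0]$ and $n_j^0=\tau_j^0-\tau_{j-1}^0$. For $j=1,\dots,m^0+1$, let $\{X_{t,j}\}$ be a GINAR($p_j^0$) process that does not depend on $n$. The MCP-GINAR sample is
$$X_{\tau_{j-1}^0+t}=X_{t,j},\qquad 1\le t\le n_j^0.\tag{1.2}$$
The dependence between different pieces is arbitrary.

Estimating the number of change-points by an information criterion goes back to Yao (1988). Kühn (2001) treated dependent noise, and Ding et al. (2017) studied strong consistency for independent data. The MDL criterion for piecewise autoregressions is due to Davis et al. (2006), and its consistency was studied by Davis and Yau (2013) and Davis et al. (2016). Bardet et al. (2012) analysed penalized quasi-likelihoods for causal time series.

For model (1.2), Sheng and Wang (2023) verified the conditions of Davis and Yau (2013). They obtained consistency for known $m^0$ under $2+\eta$ moments. For unknown $m^0$ they obtained weak consistency under $4+\eta$ moments, with location error $O_p(n^\kappa)$ for every $\kappa>0$, and strong consistency under $8+\eta$ moments. The scan method of Sheng and Wang (2024) has location error $O_p(1)$, under $4+\eta$ moments and an exponential moment condition on the quasi-likelihood. For a related penalized contrast, Diop and Kengne (2021, arXiv version) state weak consistency under $1+\eta$ moments and error $O_p(1)$ under more than three moments. We do not use their results. Theorem 2 below shows that $1+\eta$ moments cannot suffice for the MDL criterion.

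All these conditions are only sufficient. This article makes three contributions.

* First, we find the threshold for strong consistency, including its critical constant. Finite variance is sufficient but not necessary. Only the borderline value $\rho=1$ is left undecided.
* Second, we give a necessary and sufficient condition for weak consistency, and obtain location error $O_p(1)$. When $m^0$ is known, a finite mean is enough.
* Third, we show that a rescaled criterion is strongly consistent far beyond these thresholds, under little more than a finite mean.

The use of the law of the iterated logarithm in order selection goes back to Hannan and Quinn (1979). For independent sums at the scale $\sqrt{n\log n}$, the exact law was found by Einmahl and Li (2005, Corollary 2). Our Lemma 7 is a version for the quasi-score martingale, and it follows their scheme of truncation and Gaussian comparison. The other main step, Lemma 5, reduces overfitting to score statistics with an error small enough to preserve the constant. This reduction has to allow for infinite variance, misplaced change-points and coefficients on the boundary of the parameter space.

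Section 2 collects properties of the GINAR($p$) model. Section 3 states the results for the MDL criterion, and Section 4 treats the rescaled criterion. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Statistical inferences for the GINAR($p$) model

Consider one process (1.1). Let $\mathcal F_t$ be generated by the $W_{s,l,i}$ with $s\le t$. Fix a maximal order $P_0\ge p$, and write
$$V_t=(V_{t,0},\dots,V_{t,P_0})^{\mathrm T}=(1,X_{t-1},\dots,X_{t-P_0})^{\mathrm T},\qquad \theta=(\gamma,\alpha_1,\dots,\alpha_p,0,\dots,0)^{\mathrm T}.$$
Then $\xi_t=\theta^{\mathrm T}V_t$ is the conditional mean, and $e_t=X_t-\xi_t$ is a martingale difference. We use two standard facts.

**Remark 1.** The process is ergodic, has finite mean $\mu$, and satisfies
$$X_t=\mu+\sum_{i\ge0}\psi_ie_{t-i},\qquad \sum_{i\ge0}\psi_iz^i=\Big(1-\sum_{l=1}^p\alpha_lz^l\Big)^{-1}.\tag{2.1}$$
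The $\psi_i$ are nonnegative and decay geometrically.

**Remark 2.** The process counts the births in a branching process with immigration (Dion et al., 1995). The families founded by immigrants at different times are i.i.d. The family founded at time $s$ contributes on average $\gamma\psi_i$ to $X_{s+i}$.

### 2.1 Poisson quasi-maximum likelihood

The Poisson quasi-log-likelihood (Ahmad and Francq, 2016) has terms
$$\ell_t(\vartheta)=X_t\log(\vartheta^{\mathrm T}V_t)-\vartheta^{\mathrm T}V_t,$$
with $0\log0=0$. The score at the true parameter is $s_t=e_tV_t/\xi_t$. Define
$$J=\mathrm E\frac{V_tV_t^{\mathrm T}}{\xi_t},\qquad I(x)=\sum_{l=0}^p\mathrm{Var}(W_l\wedge x)\,\mathrm E\frac{V_{t,l}V_tV_t^{\mathrm T}}{\xi_t^2}.\tag{2.2}$$
By Lemma 1 below, both matrices are finite and $J$ is positive definite. The matrix $I(x)$ is a truncated version of the covariance of the score. It is nondecreasing in $x$, since $W\wedge x$ is a 1-Lipschitz function of $W\wedge x'$ for $x\le x'$.

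## 3 Main result

***Notations:***

* The quantities of Section 2 for the $j$-th piece carry the index $j$. Its parameter is $\theta_j^0\in\mathbb R^{P_0+1}$.
* For an interval of integers $A\subset(0,n]$, put $L_A(\vartheta)=\sum_{t\in A}\ell_t(\vartheta)$. This is computed from the observed past, with fixed nonnegative initial values.
* The parameter space for order $p$ is $\Theta(p)=[0,\infty)\times[0,1]^p\times\{0\}^{P_0-p}$. It is the closure of the one in Sheng and Wang (2023).

***Assumptions:***

* For all $j$, $1\le p_j^0\le P_0$, and consecutive parameters $\theta_j^0$, $\theta_{j+1}^0$ differ.
* A candidate model has $0=\tau_0<\dots<\tau_{m+1}=n$, orders $1\le p_j\le P_0$ and parameters $\theta_j\in\Theta(p_j)$. All its lengths $n_j=\tau_j-\tau_{j-1}$ are at least $\epsilon n$, where $0<2\epsilon<\min_j(\lambda_j^0-\lambda_{j-1}^0)$. The factor 2 allows a true segment to be cut in two. It is used only to prove inconsistency.

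The criterion of Sheng and Wang (2023) is
$$\mathrm{MDL}=\mathrm{pen}-\sum_{j=1}^{m+1}L_{(\tau_{j-1},\tau_j]}(\theta_j),\tag{3.1}$$
$$\mathrm{pen}=\log^+m+(m+1)\log n+\sum_{j=1}^{m+1}\Big(\log p_j+\frac{p_j+1}2\log n_j\Big).$$
Let $(\hat m,\hat\tau,\hat p,\hat\theta)$ be any measurable minimizer, and put $\hat\lambda=\hat\tau/n$. We begin with the case where the number of change-points is known.

**Theorem 1.** *Minimize (3.1) with $m=m^0$. With no further moment assumption, almost surely $\hat\lambda\to\lambda^0$, $\hat\theta\to\theta^0$, and $\hat p_j\ge p_j^0$ for all large $n$. Moreover $\hat\tau_j-\tau_j^0=O_p(1)$.*

From now on $m^0$ is unknown.

**Theorem 2 (Weak consistency).** *The following are equivalent:*

1. $\mathrm P(\hat m=m^0)\to1$;
2. $\mathrm P(\hat m=m^0,\ \hat p=p^0)\to1$;
3. *for every $j$,*
$$\mathrm E(X_{t,j}\wedge x)^2=o(\log x),\qquad x\to\infty.\tag{W}$$

*In that case $\hat\theta\to\theta^0$ in probability and $\hat\tau_j-\tau_j^0=O_p(1)$.*

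For strong consistency we need the directions in which the $j$-th piece can be overfitted. Index coordinates by $0,\dots,P_0$, and let $\mathcal L_j=\{h:h_l=0\text{ for }l>p_j^0\}$. A spurious change-point corresponds to
$$\mathcal D_{j,0}=\{h\in\mathcal L_j:h^{\mathrm T}J_jh=1\},\qquad d_{j,0}=p_j^0+3.$$
For $1\le k\le P_0-p_j^0$, adding $k$ spurious lags corresponds to $d_{j,k}=k$ and
$$\mathcal D_{j,k}=\{h:\ h^{\mathrm T}J_jh=1,\ \ J_jh\perp\mathcal L_j,\ \ h_l\ge0\text{ for }l>p_j^0,\ \ h_l=0\text{ for }l>p_j^0+k\}.$$
In each case the penalty increases by $\frac12d_{j,k}\log n+O(1)$. Put
$$\sigma_j(h)=\limsup_{x\to\infty}\frac{\log\log x}{\log x}\,h^{\mathrm T}I_j(x)h,\qquad \rho=\max_{j,k}\ \sup_{h\in\mathcal D_{j,k}}\frac{\sigma_j(h)}{d_{j,k}}\in[0,\infty].\tag{3.2}$$
The relevant moment condition is
$$\mathrm E\frac{X_{t,j}^2}{\log(e+X_{t,j})}<\infty\quad\text{for every }j.\tag{S}$$

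**Theorem 3 (Strong consistency).**

*(a) Suppose that (S) holds and $\rho<1$. Then, almost surely, $(\hat m,\hat p)=(m^0,p^0)$ for all large $n$, and*
$$\hat\lambda_j-\lambda_j^0=o\big(\sqrt{\log n/n}\big),\qquad \hat\theta_j-\theta_j^0=O\big(\sqrt{\log n/n}\big).$$

*(b) If (S) fails, then almost surely $\hat m>m^0$ infinitely often. If (S) holds and $\rho>1$, then almost surely $(\hat m,\hat p)\ne(m^0,p^0)$ infinitely often.*

*(c) If $\mathrm EX_{t,j}^2<\infty$ for every $j$, then (a) applies, and almost surely*
$$\hat\lambda_j-\lambda_j^0=o(n^{-1/2}),\qquad\hat\theta_j-\theta_j^0=O\big(\sqrt{\log\log n/n}\big).$$

The index $\rho$ matters only for irregular tails.

**Corollary 1.** *Suppose that, for every $j$, $\mathrm E(X_{t,j}\wedge x)^2/\log x$ lies within constant factors of a nonincreasing function on $[2,\infty)$. Then $(\hat m,\hat p)$ is strongly consistent if and only if (S) holds.*

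**Remark 3.** Part (c) gives all the conclusions of Theorem 3 of Sheng and Wang (2023), with $8+\eta$ replaced by $2$. By Theorem 2, no moment of order below 2 ensures even weak consistency. By Lemma 1, conditions (W) and (S) can be checked on the $W_l$ instead of on the stationary law.

## 4 A dispersion-scaled criterion

The failures above occur because the penalty is calibrated for bounded dispersion. Dividing a quasi-likelihood by an estimated dispersion is a familiar remedy in model selection (Lebreton et al., 1992), and Ding et al. (2017) rescale their penalty by the sample variance in their experiments. Here the dispersion may be infinite, and the remedy still works. Let $\bar X$ be the mean of the whole sample, and put
$$w_n=\max\Big\{1,\ \frac{\sum_{t\le n}(X_t-\bar X)^2}{\sum_{t\le n}X_t}\Big\},\qquad \mathrm{MDL}^*=\mathrm{pen}-\frac1{w_n}\sum_{j=1}^{m+1}L_{(\tau_{j-1},\tau_j]}(\theta_j),\tag{4.1}$$
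with $0/0=0$.

**Theorem 4.** *Suppose that $\mathrm E[X_{t,j}\sqrt{\log(e+X_{t,j})}]<\infty$ for every $j$. Then the minimizer of (4.1) satisfies, almost surely, $(\hat m,\hat p)=(m^0,p^0)$ for all large $n$, $\hat\lambda\to\lambda^0$ and $\hat\theta\to\theta^0$. Moreover $\hat\tau_j-\tau_j^0=O_p(1)$.*

No regularity of the tails is needed. Since $w_n$ is computed once, any algorithm for (3.1) also applies to (4.1).

## 5 Examples

### 5.1 Regular tails

Suppose that the counting variables have finite variance and that, in every piece, $\mathrm P(W_0>x)\asymp x^{-2}(\log\log x)^{-b}$ for some real $b$. The variance of $X_{t,j}$ is infinite for every $b$. Lemma 1 gives $\mathrm E(X_{t,j}\wedge x)^2\asymp\log x\,(\log\log x)^{-b}$. Hence MDL is weakly consistent exactly when $b>0$, and strongly consistent exactly when $b>1$. The criterion (4.1) is strongly consistent for every $b$.

### 5.2 Lacunary tails

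Let $m^0=0$ and $P_0=1$, and let $W_1$ be Bernoulli with mean $\alpha$. Fix $c>0$ and put $x_i=\lceil\exp(e^{i^2})\rceil$. For all large $i$, let $W_0$ have mass $ce^{i^2}/(i^2x_i^2)$ at $x_i$. Place the remaining mass on $\{0,1,2\}$ so that $\gamma=1$.

Then (S) holds because $\sum i^{-2}<\infty$, and $\sigma(h)=c\,\mathrm E(h^{\mathrm T}V_t/\xi_t)^2$. Since $\xi_t\ge1$, we have $\rho\le c/4$. The intercept direction and Jensen's inequality give $\rho\ge c/(4\mathrm E\xi_t)=c(1-\alpha)/4$. So MDL is strongly consistent for $c<4$, and is not for $c>4/(1-\alpha)$. Both sides of the threshold in Theorem 3 therefore occur under (S).

## 6 Conclusion and discussion

For the MCP-GINAR model, the MDL procedure needs only a finite mean when $m^0$ is known. When $m^0$ is unknown, it is weakly consistent exactly under (W), and its strong consistency is decided by (S) and the position of $\rho$ relative to 1. Scaling by the dispersion index removes almost all of these requirements.

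The case in which (S) holds and $\rho=1$ is not settled here; it appears to require a second-order integral test. We have not studied the finite-sample behaviour of (4.1).

## Appendix

We drop the superscript 0 from true values, and write $A_j^0=(\tau_{j-1},\tau_j]$ for the true segments. When a single stationary piece is considered, we drop $j$ and use the time index of that piece. The symbol $|\cdot|$ denotes the maximum norm of a vector or the length of an interval. The letters $C$ and $\kappa$ denote positive constants. In almost sure statements, $O(\cdot)$ may involve a random constant.

For martingale differences $Y_1,\dots,Y_N$, let $T_k$ be the partial sums and $\langle T\rangle$ the sum of the conditional variances. We use the following results.

* $\mathrm E|T_N|^\nu\le2\sum\mathrm E|Y_t|^\nu$ for $1\le\nu\le2$ (von Bahr and Esseen, 1965).
* $\mathrm E\max_k|T_k|^\nu\le C_\nu(\mathrm E\langle T\rangle^{\nu/2}+\sum\mathrm E|Y_t|^\nu)$ for $\nu\ge2$ (Burkholder, 1973).
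* $\mathrm P(|T_N|\ge y,\langle T\rangle\le v)\le2\exp\{-y^2/(2v+2by/3)\}$ if $|Y_t|\le b$ (Freedman, 1975).
* $T_n=O(\sqrt{n\log\log n})$ a.s. for stationary, ergodic, square-integrable differences (Stout, 1970).

Define
$$R_t=\frac{|V_t|}{\max(1,X_{t-1})},\qquad Q_t=R_t(X_t+|V_t|),\qquad S_j(A)=\sum_{t\in A}s_{t,j},$$
$$a_n=\sqrt{n\log n},\qquad b_n=n^{0.49}+\max_j\max_{1\le t\le n}Q_{t,j},\qquad M_n=\max_j\max_{A\subset(0,n]}|S_j(A)|.$$
If the first two coordinates of $\vartheta\in\Theta(P_0)$ are bounded away from zero, then
$$|V_t|/\vartheta^{\mathrm T}V_t\le CR_t,\qquad|\nabla\ell_t(\vartheta)|\le CQ_t.\tag{A.1}$$
For a level $x\ge1$, put
$$e_t'=\sum_{l=0}^p\sum_{i\le V_{t,l}}\{W_{t,l,i}\wedge x-\mathrm E(W_l\wedge x)\},\qquad e_t''=e_t-e_t',$$
$$H(x)=\sum_{l=0}^p\mathrm E(W_l\wedge x)^2,\qquad K(x)=\sum_{l=0}^p\mathrm E\min\{W_l/x,(W_l/x)^3\}.$$
Given $\mathcal F_{t-1}$, each of $e_t'$ and $e_t''$ is a sum of at most $C\xi_t$ independent centred variables. Writing $\mathrm E_{t-1}$ for the conditional expectation, we obtain
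$$\mathrm E_{t-1}e_t'^2\le C\xi_tH(x),\quad \mathrm E_{t-1}|e_t'|^3\le C\xi_t^{3/2}x^3K(x),\quad \mathrm E_{t-1}|e_t''|\le C\xi_txK(x).\tag{A.2}$$
Both $H(x)$ and $x^3K(x)$ are bounded away from zero. We also use the auxiliary condition
$$\mathrm P(W_l>x)=o(x^{-2}\log x)\quad\text{for every }l\text{ and every piece.}\tag{T}$$

**Lemma 1.** *(a) For some $c_0$, the variable $U_t=|V_t|1\{R_t>c_0\}$ has all moments. Hence $R_t$ has all moments, $R_t|V_t|\le c_0|V_t|+U_t^2$, and $Q_t$ and $R_t^\nu\xi_t$ are integrable for every $\nu$. The support of $V_t$ spans $\mathbb R^{P_0+1}$.*

*(b) We have*
$$\kappa H(x)\le\mathrm E(X_t\wedge x)^2\le C\sum_{i\ge0}2^{-i}H(2^ix).$$
*Condition (W) is equivalent to $H(x)=o(\log x)$ in every piece. Condition (S) is equivalent to $\mathrm E[W_l^2/\log(e+W_l)]<\infty$ for every $l$ and every piece. Moreover (S) implies (W), and (W) implies (T).*

*(c) Under (T), $X_t$ and $Q_t$ have all moments of order below 2, $nK(a_n)\to0$, $b_n=o_p(a_n)$, and $b_n=O(n^{0.501})$ a.s. Under (S), $\sum_r2^rK(a_{2^r})<\infty$ and $b_n=o(a_n)$ a.s. If the variances are finite, $b_n=o(\sqrt n)$ a.s.*

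**Proof of Lemma 1.** (a) Let $\pi=\mathrm P(W_1\ge1)>0$ and $c_0=2\pi^{-P_0}$. Given $\mathcal F_{t-k}$, the variable $X_{t-1}$ dominates a $\mathrm{Bin}(X_{t-k},\pi^{k-1})$ variable. If $U_t=x>0$, then $X_{t-k}=x$ for some $2\le k\le P_0$, while $X_{t-1}<x\pi^{P_0}/2$. Chernoff's bound gives $\mathrm P(U_t=x)\le P_0\exp(-x\pi^{P_0}/8)$. The integrability claims follow from $R_t\le c_0+U_t$ and $R_t^\nu|V_t|\le c_0^\nu|V_t|+U_t^{\nu+1}$, after conditioning on $\mathcal F_{t-1}$ in the case of $Q_t$.

A nontrivial relation $h^{\mathrm T}V_t=0$ would make $X_t$ an $\mathcal F_{t-1}$-measurable variable. This is impossible on $\{X_{t-1}\ge1\}$, because $W_1$ is integer-valued with mean in $(0,1)$ and hence nondegenerate.

(b) The lower bound holds because $X_t\ge W_{t,l,1}$ on $\{V_{t,l}\ge1\}$. By (2.1), write $X_t=\mu+X_t'+X_t''$, where $X'$ and $X''$ are built from $e'$ and $e''$. Then (A.2) gives
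$$\mathrm E(X_t\wedge x)^2\le3(\mu^2+\mathrm EX_t'^2+x\mathrm E|X_t''|)\le C\{H(x)+x^2K(x)\}.$$
Splitting the range of $W_l$ at the points $2^ix$ gives $x^2K(x)\le C\sum_i2^{-i}H(2^ix)$.

For any $Y\ge0$, the moment $\mathrm E[Y^2/\log(e+Y)]$ is finite if and only if $\sum_rr^{-2}\mathrm E(Y\wedge2^r)^2<\infty$. This summability and the bound $o(\log x)$ both pass from $H(x)$ to $\sum_i2^{-i}H(2^ix)$, which proves the equivalences. By monotonicity, the summability implies $H(2^r)=o(r)$. Finally, $x^2\mathrm P(W_l>x)\le H(x)$.

(c) Under (T), the von Bahr–Esseen inequality gives
$$\mathrm E_{t-1}|e_t|^\nu\le C_\nu\xi_t,\qquad1\le\nu<2.\tag{A.3}$$
The moment claims follow from (2.1), part (a) and Hölder's inequality. They imply $b_n=O(n^{0.501})$ a.s. Integrating the tail bound (T) gives $K(x)=o(x^{-2}\log x)$, so $nK(a_n)\to0$.

Next, $Q_t\le Q'+Q''$, where
$$Q'=R_t|e_t'|+C\Big(1+U_t^2+\sum_{k=1}^{P_0}|X'_{t-k}|\Big),\qquad Q''=R_t|e_t''|+C\sum_{k=1}^{P_0}|X''_{t-k}|.$$
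By (A.2), $\mathrm EQ'^3\le Cx^3K(x)$ and $\mathrm EQ''\le CxK(x)$. Hence $\mathrm P(Q_t>\delta x)\le C\delta^{-3}K(x)$ for $0<\delta<1$. A union bound gives $b_n=o_p(a_n)$.

The series $\sum_r2^r\min\{w/u_r,(w/u_r)^3\}$ is $O(w^2/\log(e+w))$ for $u_r=a_{2^r}$, and $O(w^2)$ for $u_r=2^{r/2}$. The remaining claims follow from this and the Borel–Cantelli lemma. ∎

The next lemma controls sums over windows whose position changes with $n$.

**Lemma 2.** *The following hold almost surely, uniformly over intervals $A\subset(0,n]$.*

*(a) Let $f_t=f(X_t,V_t)$. Then $\sum_Af_t-|A|\mathrm Ef_t$ is $O(n^{0.02}|A|^{1/2})$ if $f_t$ has all moments, and $O(n^{0.995})$ if $\mathrm E|f_t|^{3/2}<\infty$.*

*(b) For $0\le\tilde\theta\le\theta$ coordinatewise and $\tilde e_t=X_t-\tilde\theta^{\mathrm T}V_t$,*
$$\sum_AQ_t=O\Big(|A|+n^{0.04}+\max_A|V_t|+\Big|\sum_A\tilde e_t\Big|+\Big|\sum_AR_t\tilde e_t\Big|\Big).$$

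*(c) Under (T), $M_n=O(n^{0.501})$. If also $|A|\le n^{0.6}$, then $S(A)=O(b_n)$ and $\sum_AQ_t=O(|A|+b_n)$.*

**Proof of Lemma 2.** (a) Truncate $f_t$ at $\pm n^{0.01}$. In Remark 2, discard the families older than $k=\lceil\log^2n\rceil$. This changes $X_t$ with probability at most $Ce^{-\kappa k}$, so eventually it changes none of $X_{1-P_0},\dots,X_n$. The modified summands are $(k+P_0)$-dependent. Apply Hoeffding's inequality on each residue class and take a union bound over $A$. This gives the first bound for the truncated function.

If $f_t$ has all moments, the truncation is eventually inactive and changes the mean by $O(1/n)$. In the second case, its effect is at most $n^{-0.005}\sum_{t\le n}(|f_t|^{3/2}+\mathrm E|f_t|^{3/2})=O(n^{0.995})$.

(b) Summing $X_t\le\xi_t+\tilde e_t$ over $A$ gives
$$\Big(1-\sum_l\alpha_l\Big)\sum_AX_t\le\gamma|A|+P_0\max_A|V_t|+\Big|\sum_A\tilde e_t\Big|.$$
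The same bound, up to a constant, then holds for $\sum_A|V_t|$. Now use $Q_t\le R_t\tilde e_t+C(|V_t|+U_t^2)$, and apply (a) to $U_t^2$.

(c) By (A.3), $\mathrm E|s_t|^{1.999}<\infty$. The von Bahr–Esseen and Doob inequalities along $n=2^r$ give the bound on $M_n$.

By (b), it remains to show that $\sum_AY_t=O(b_n)$, where $Y_t=g_te_t$ and $g_t$ is predictable with $|g_t|\le CR_t$. Put $u=n^{0.45}$. By (A.3), Hölder's inequality and the ergodic theorem,
$$\sum_A\mathrm E_{t-1}|Y_t|^{1.9}\le C|A|^{9/19}\Big\{\sum_{t\le n}(R_t^2\xi_t)^{1.9}\Big\}^{10/19}=O(n^{0.811}).$$
So the left side is eventually at most $n^{-0.04}u^{1.9}$ for all such $A$. We bound probabilities intersected with this event.

The products of the factors $(1+n^{0.04}1\{|Y_t|>u\})\exp\{-n^{0.04}\mathrm P(|Y_t|>u\mid\mathcal F_{t-1})\}$ form a supermartingale. Hence the probability that $A$ contains 100 terms with $|Y_t|>u$ is at most $en^{-4}$.

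The terms $Y_t1\{|Y_t|\le u\}$ have total conditional mean at most $u$ in absolute value, and total conditional variance at most $u^2$. By Freedman's inequality, their centred sum exceeds $n^{0.49}$ in absolute value with probability at most $2\exp(-\kappa n^{0.04})$.

Both bounds are summable over $A$ and $n$. Since $|Y_t|\le CQ_t$, the claim follows. ∎

We now locate the fitted segments. To cover Theorem 4, we allow the penalty to be multiplied by a weight $w_n\ge1$; for MDL, $w_n=1$. Let $\tilde\theta_j\in\Theta(p_j)$ be reference values, possibly random and depending on $n$, with $\tilde\theta_j\to\theta_j$ a.s. Put
$$\Delta_n=\max_j\max_{B\subset A_j^0}|\nabla L_B(\tilde\theta_j)|+w_n\log n+n^{1/3},$$
where $B$ ranges over intervals.

Call the first $P_0$ observations of each true segment *boundary terms*. Only for these does the observed $\ell_t$ differ from its stationary version. Their values $X_t$ are fixed random variables. So, for $\vartheta$ as in (A.1), their gradients are $O(1+\max_{t\le n}X_t)$. In particular, for $\tilde\theta_j=\theta_j$ and $w_n=1$, the ergodic theorem gives $\Delta_n=o(n)$ a.s.

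**Lemma 3.** *Suppose that $\Delta_n=o(n)$ a.s. Then the following holds almost surely for large $n$, whether or not the number of change-points is known. Each fitted segment $A$ is* attached *to one $j$, in the sense that $|A\setminus A_j^0|=O(\Delta_n)$. Its parameter satisfies $\hat\theta_A-\theta_j\to0$, and its order is at least $p_j$. The segments attached to $j$ form an interval with endpoints $\tau_{j-1}+O(\Delta_n)$ and $\tau_j+O(\Delta_n)$. In particular, $\hat m\ge m$.*

**Proof of Lemma 3.** The map $c\mapsto L_A(c\hat\theta_A)$ on $(0,1]$ is largest at $c=1$. Thus $\sum_A\hat\theta_A^{\mathrm T}V_t\le\sum_AX_t=O(n)$, and $\hat\theta_A$ is bounded.

Let $\phi(y)=y-\log(1+y)\ge0$. For any interval $B$,
$$L_B(\tilde\theta_j+h)-L_B(\tilde\theta_j)=h^{\mathrm T}\nabla L_B(\tilde\theta_j)-D_B(h),\qquad D_B(h)=\sum_BX_t\,\phi\Big(\frac{h^{\mathrm T}V_t}{\tilde\theta_j^{\mathrm T}V_t}\Big).\tag{A.4}$$
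Choose a basis $v_0,\dots,v_{P_0}$ in the support of $V_{t,j}$, and apply Lemma 2(a) to the indicators of $\{V_t=v_i,X_t\ge1\}$. Since $\phi(y)\ge\kappa y^2$ on bounded sets,
$$D_B(h)\ge\kappa|B||h|^2\qquad\text{for }B\subset A_j^0,\ |B|\ge n^{1/3}\text{ and bounded feasible }h.\tag{A.5}$$

Call the nonempty sets $B=A\cap A_j^0$ *cells*, and put $h_B=\hat\theta_A-\tilde\theta_j$. The number of cells is bounded. Compare the minimizer with the model that has the true partition, the true orders and the parameters $\tilde\theta_j$. This gives
$$\sum_BD_B(h_B)\le\sum_Bh_B^{\mathrm T}\nabla L_B(\tilde\theta_j)+Cw_n\log n.\tag{A.6}$$
Hence $|B||h_B|^2=O(\Delta_n)$ for every cell.

Each $A$ has a cell of length at least $\epsilon n/(m+1)$ in some $A_j^0$, so $\hat\theta_A-\theta_j\to0$. Its cells in $A_{j\pm1}^0$ then have $|h_B|\ge\kappa$, and so have length $O(\Delta_n)$. In particular, $A$ cannot extend further. The remaining claims follow because $\alpha_{p_j,j}>0$ and the fitted segments cover $(0,n]$. ∎

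Lemmas 4 and 5 concern the MDL criterion. The first shows that one very large observation forces an extra change-point.

**Lemma 4.** *There are nonrandom $C,\delta_0>0$ such that, almost surely for large $n$, $\hat m=m$ implies*
$$X_{t,j}\le Ca_n|V_{t,j}|\qquad\text{for }n_j/2\le t\le(1/2+\delta_0)n_j.$$

**Proof of Lemma 4.** Choose $\delta_0$ with $(1/2-\delta_0)(\lambda_j-\lambda_{j-1})>\epsilon$ for all $j$. By Lemma 3, cutting the $j$-th fitted segment at $\tau_{j-1}+t$ is admissible for $n_j/2-1\le t\le(1/2+\delta_0)n_j$. The cut costs at most $C\log n$.

Let $\Lambda(t)$ be the derivative in $\gamma$, at $\hat\theta_j$, of the quasi-likelihood of the left part. Near $\hat\theta_j$, the second derivative is at least $-Cn$. Changing $\gamma$ by $\pm a_n/n$ on the left part therefore gains at least $|\Lambda(t)|a_n/n-C\log n$. Optimality gives $|\Lambda(t)|\le Ca_n$. It remains to note that
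$$\Lambda(t)-\Lambda(t-1)=X_{t,j}/\hat\theta_j^{\mathrm T}V_{t,j}-1.\qquad∎$$

For an interval $B\subset(0,n_j]$, and for adjacent intervals $B',B''\subset(0,n_j]$ with $1/n^*=1/|B'|+1/|B''|$, define
$$Z_j(h;B)=\frac{h^{\mathrm T}S_j(B)}{\sqrt{|B|}},\qquad Z_j(h;B',B'')=\sqrt{n^*}\,h^{\mathrm T}\Big\{\frac{S_j(B')}{|B'|}-\frac{S_j(B'')}{|B''|}\Big\}.$$
We use the first statistic when $h\in\mathcal D_{j,k}$ with $k\ge1$, and the second when $h\in\mathcal D_{j,0}$.

**Lemma 5.** *Under (T), the following hold almost surely for large $n$, with $\eta_n=O(1+b_n/\sqrt n)$.*

*(a) Lemma 3 holds with $b_n$ in place of $\Delta_n$, and $\hat\theta_A-\theta_j=O((M_n+b_n)/n)$.*

*(b) If $(\hat m,\hat p)\ne(m,p)$, then $Z_j\ge\sqrt{d_{j,k}\log n}-\eta_n$ for some $j$, $k$, $h\in\mathcal D_{j,k}$ and intervals of length at least $\epsilon n/2$.*

*(c) Let $\hat m=m$, and let $B',B''$ be the two halves of $(0,n_j]$. Then*
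$$Z_j(h;B',B'')\le\sqrt{(\hat p_j+3)\log n}+\eta_n\qquad\text{for }h\in\mathcal D_{j,0}.$$
*If also $\hat p_j=p_j$, then $Z_j(h;(0,n_j])\le\sqrt{k\log n}+\eta_n$ for $k\ge1$ and $h\in\mathcal D_{j,k}$.*

**Proof of Lemma 5.** Take $\tilde\theta_j=\theta_j$. Then $\Delta_n=O(M_n+b_n)=O(n^{0.501})$.

*Step 1: localization.* Consider a cell that lies outside the true segment to which its fitted segment is attached. It has length at most $n^{0.6}$, so its score is $O(b_n)$ by Lemma 2(c). For every other cell, (A.5) gives
$$h_B^{\mathrm T}\nabla L_B(\theta_j)-\tfrac12D_B(h_B)=O(\Delta_n^2/n)=O(n^{0.002})$$
as an upper bound. Thus (A.6) gives $\sum_BD_B(h_B)=O(b_n)$. By (A.5), the cells of the first kind have length $O(b_n)$.

Now let $A\subset(0,n]$ and $B\subset(0,n_j]$ be any intervals such that the endpoints of $A$ and $\tau_{j-1}+B$ differ by $O(b_n)$. By (A.1), Lemma 2(c) and the bound for boundary terms,
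$$\nabla\Big(L_A-\sum_{t\in B}\ell_{t,j}\Big)=O(b_n)\tag{A.7}$$
on a fixed convex neighbourhood of $\theta_j$ in $\Theta(P_0)$. In particular, $\nabla L_A(\theta_j)=O(M_n+b_n)$ for a fitted segment attached to $j$. Since $L_A(\hat\theta_A)\ge L_A(\theta_j)$, (A.4) and (A.5) give the rate in (a). This rate is $O(n^{-0.499})$.

*Step 2: expansion.* Let $h=O(n^{-0.499})$. We have $\max_{t\le n}R_t=O(n^{0.01})$, so $|h^{\mathrm T}V_t|/\xi_t=O(n^{-0.48})$ uniformly in $t\le n$. Lemma 2(a) gives $\sum_BX_tV_tV_t^{\mathrm T}/\xi_t^2=|B|J+O(n^{0.995})$. Use $\phi(y)=y^2/2+O(|y|^3)$ on the stationary sum, and then (A.7). For feasible $h,h'=O(n^{-0.499})$ this yields
$$L_A(\theta_j+h)-L_A(\theta_j+h')=q_B(h)-q_B(h')+O(b_n|h-h'|)+o(1),\tag{A.8}$$
where $q_B(h)=h^{\mathrm T}S_j(B)-\frac12|B|h^{\mathrm T}J_jh$.

*Step 3: two moves.* Let $y\ge0$, and record each parameter by its difference from $\theta_j$.

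* *Adding $k$ lags.* Replace $\bar h\in\mathcal L_j$ by $\bar h+y|B|^{-1/2}h$, with $h\in\mathcal D_{j,k}$.
* *Cutting.* Replace a common value $\bar h$ by $\bar h+y\sqrt{n^*}h/|B'|$ on the left part and by $\bar h-y\sqrt{n^*}h/|B''|$ on the right part, with $h\in\mathcal D_{j,0}$.

In both cases the cross terms with $\bar h$ in $q$ vanish. By (A.8), the gain in quasi-likelihood is
$$yZ_j-y^2/2+O(yb_n/\sqrt n)+o(1).\tag{A.9}$$
The penalty increases by $\frac d2\log n+O(1)$. Here $d=k$ for the first move, and $d$ is the order of the segment plus 3 for the second.

For (c), apply these moves to the minimizer with $y=\sqrt{d\log n}$. They are admissible, because the first $p_j+1$ coordinates of $\theta_j$ are interior and the added coefficients are small and nonnegative. The gain cannot exceed the increase of the penalty, and (c) follows.

For (b), suppose first that a segment attached to $j$ has order $p_j+k$ with $k\ge1$. Let $\bar h$ be the $J_j$-orthogonal projection of $\hat\theta_A-\theta_j$ on $\mathcal L_j$. The minimizer then arises from an admissible model by the first move.

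Otherwise all orders are correct, and two adjacent segments are attached to the same $j$. Let $B',B''$ be their cells in $A_j^0$, shifted by $-\tau_{j-1}$. Let $\theta_j+\bar h$ be the average of their parameters with weights $|B'|$ and $|B''|$. The minimizer then arises from an admissible model by the second move.

In either case, (A.9) is at least $\frac12d_{j,k}\log n-O(1)$. It is also at most $\frac12\{Z_j+O(b_n/\sqrt n)\}_+^2+o(1)$. This proves (b). ∎

It remains to find the size of the statistics $Z_j$. We use Lindeberg's method, with the usual completion of the conditional variance to a constant (see Bolthausen, 1982). Below, $G$ is an independent standard normal variable.

**Lemma 6.** *Let $Y_1,\dots,Y_N$ be martingale differences for a filtration $(\mathcal G_t)$, and put $\beta=\sum_t\mathrm E(|Y_t|^3\mid\mathcal G_0)$. For $v,y>0$, $0<\delta\le1/4$ and $z=y/\sqrt v$,*
$$\mathrm P\big(\max_kT_k>(1+\delta)y,\ \langle T\rangle\le v\mid\mathcal G_0\big)\le2\mathrm P(G>z)+C(\delta y)^{-3}\beta,\tag{A.10}$$
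$$\mathrm P\big(T_N>y\text{ or }\langle T\rangle\notin[(1-\delta^4)v,v]\mid\mathcal G_0\big)\ge\mathrm P\big((1+2\delta)z<G\le z/\delta\big)-C(\delta y)^{-3}\beta.\tag{A.11}$$

**Proof of Lemma 6.** Stop the martingale just before its accumulated conditional variance exceeds $v$. For (A.10), also stop it at its first passage above $(1+\delta)y$. Let $\bar T_t$ be the stopped martingale, and let $u_t$ be $v$ minus its accumulated conditional variance. Then $u_t\ge0$ is predictable. Put $T^*=\bar T_N+\sqrt{u_N}\,G$.

For a smooth bounded $f$, let $f_u(x)=\mathrm Ef(x+\sqrt uG)$. Given $\mathcal G_{t-1}$, the increment $\bar T_t-\bar T_{t-1}$ has the same first two moments as $\sqrt{u_{t-1}-u_t}\,G$. Taylor's formula gives
$$\big|\mathrm E\{f_{u_t}(\bar T_t)\mid\mathcal G_{t-1}\}-f_{u_{t-1}}(\bar T_{t-1})\big|\le C\|f'''\|_\infty\mathrm E(|Y_t|^3\mid\mathcal G_{t-1}).$$
Sum over $t$, and take for $f$ smoothed indicators of half-lines. Up to the error $C(\delta y)^{-3}\beta$, the probability $\mathrm P(T^*>(1+\delta)y\mid\mathcal G_0)$ then lies between $\mathrm P(G>(1+2\delta)z)$ and $\mathrm P(G>z)$.

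On the event in (A.10), $G\ge0$ implies $T^*>(1+\delta)y$. Off the event in (A.11), $T^*>(1+\delta)y$ implies $G>z/\delta$. Both inequalities follow. ∎

Fix a piece, a vector $h$, and a step function $c$ on $(0,1]$ with $\int c^2=1$. For $N=2^r$ put
$$F_N(c)=a_N^{-1}\sum_{t\le N}c(t/N)h^{\mathrm T}s_t,\qquad v_N=\frac{h^{\mathrm T}I(a_N)h}{\log N}.$$
We apply Lemma 6 to $Y_t=a_N^{-1}c(t/N)(h^{\mathrm T}V_t/\xi_t)e_t'$, with level $x=a_N$. Under (T), the ergodic theorem and (A.2) give
$$\langle T\rangle=(1+o(1))v_N\ \text{ a.s.},\qquad \mathrm E\beta+a_N^{-1}\mathrm E\sum_{t\le N}R_t|e_t''|\le CNK(a_N).\tag{A.12}$$
The last sum bounds, up to a constant, the difference between the partial sums of $F_N(c)$ and the $T_k$.

**Lemma 7.** *Assume (S). Almost surely, as $r\to\infty$:*

*(a) the largest absolute partial sum of $F_N(c)$ has upper limit at most $\sqrt{\sigma(h)}$;*

*(b) $\limsup F_N(c)\ge\sqrt{\sigma(h)}$, provided that $c$ vanishes near 0 or $\sigma(h)<\infty$.*

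**Proof of Lemma 7.** By Lemma 1(c), the bound in (A.12) is summable over $r$. So the truncation error tends to zero a.s., and the terms $\beta$ are summable a.s.

(a) Let $\sigma(h)<\sigma'<y^2$. By (3.2) and (A.12), eventually $\langle T\rangle\le v:=\sigma'/(2\log r)$. For this $v$ we have $\mathrm P(G>z)\le r^{-y^2/\sigma'}$, which is summable. Apply (A.10) to $\pm Y_t$ and use the Borel–Cantelli lemma.

(b) Assume that $\sigma(h)>0$, since otherwise (a) suffices. Suppose first that $c$ vanishes on $(0,1/L]$, where $L\ge2$ is a power of 2. Restrict $N$ to the powers of $L$, and apply (A.11) on $(N/L,N]$, conditionally on $\mathcal F_{N/L}$. Take $0<y^2<\sigma'<\sigma(h)$ and $v=(1+\delta^4/2)v_N$.

By Lemma 1(b), $v_N\to0$, so $z\to\infty$. The normal probability in (A.11) is therefore eventually at least $\exp\{-(1+3\delta)^2z^2/2\}$.

There are arbitrarily large $x$ with $h^{\mathrm T}I(x)h\ge\sigma'\log x/\log\log x$. For $N\in[x^2,x^{2+2\delta}]$, the monotonicity of $I$ gives $z^2\le2(1+\delta)(y^2/\sigma')\log\log x$. For these $N$, the normal probability is at least $(\log x)^{-\omega}$, where
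$$\omega=(1+3\delta)^2(1+\delta)y^2/\sigma'<1$$
if $\delta$ is small. The interval contains at least $\kappa\log x$ powers of $L$. Hence the conditional probabilities in (A.11) have a divergent sum a.s.

By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often. By (A.12), the alternative concerning $\langle T\rangle$ occurs only finitely often. So $T_N>y$ infinitely often, as required.

If $\sigma(h)<\infty$ and $c$ is arbitrary, apply this result to $c1_{(\delta,1]}$ and part (a) to $c1_{(0,\delta]}$, after normalization. Then let $\delta\to0$. ∎

Three observations are used below.

* The length $n_j$ tends to infinity and changes by at most 1 when $n$ increases by 1. So it takes every large integer value.
* Let $c_*=1$ on $(0,1/2]$ and $c_*=-1$ on $(1/2,1]$. When $n_j=N$, the two statistics in Lemma 5(c) equal $\sqrt{\log N}F_N(c_*)$ and $\sqrt{\log N}F_N(1)$.
* Let $h_*\in\mathcal D_{j,0}$ be a multiple of $(1,0,\dots,0)^{\mathrm T}$. By (2.2),
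$$h_*^{\mathrm T}I(x)h_*\ge\kappa H(x)-C,\qquad h^{\mathrm T}I(x)h\le C|h|^2H(x).\tag{A.13}$$

**Proof of Theorem 1.** The almost sure claims are contained in Lemma 3. We prove the rate on the event $\{\hat m=m\}$, for any weight to which Lemma 3 applies.

For the $j$-th stationary piece, put $f_t=\ell_t(\theta_{j+1})-\ell_t(\theta_j)+\delta(Q_t+1)$. By (A.1), $f_t$ is integrable. By (A.4) and Lemma 1(a), $\mathrm Ef_t<0$ for small $\delta>0$.

Suppose that $\hat\tau_j=\tau_j-k$ with $k>0$. Moving $\hat\tau_j$ to $\tau_j$ is admissible for large $n$. It changes the weighted penalty by $O(w_nk/n)$, which is eventually at most $\delta k$. Optimality, the consistency of $\hat\theta$ and (A.1) give
$$\sum_{n_j-k<t\le n_j}f_t\ge0.$$
By stationarity, the probability that this holds for some $k>k_0$ is at most
$$\mathrm P\Big(\sum_{-k<t\le0}f_t\ge0\text{ for some }k>k_0\Big).$$
This tends to zero as $k_0\to\infty$, by the ergodic theorem. The case $\hat\tau_j>\tau_j$ is treated in the same way with forward sums in piece $j+1$. There the boundary terms add only $O_p(1)$. ∎

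**Proof of Theorem 2.** Assume (W). Use Doob's inequality and (A.2) at level $a_n$ to get
$$\mathrm EM_n\le C\sqrt{nH(a_n)}+Cna_nK(a_n)=o(a_n).$$
Also $b_n=o_p(a_n)$. So $\eta_n$ and all the statistics in Lemma 5(b) are $o_p(\sqrt{\log n})$, and statement 2 follows. The final claims follow from Lemma 3 and the proof of Theorem 1. Clearly statement 2 implies statement 1.

Now assume statement 1. We first derive (T). Fix a piece and an index $l$. Choose $L$ so that the predictable events
$$\mathcal A_t=\{V_{t,l}\ge1,\ |V_t|\le L\}$$
have positive probability. With probability tending to one, at least $\kappa n$ of them occur in the range of Lemma 4. The variables $W_{t,l,1}$ at the successive times of occurrence are i.i.d. copies of $W_l$, and $X_t\ge W_{t,l,1}$ at those times. Lemma 4 therefore gives
$$\{1-\mathrm P(W_l>CLa_n)\}^{\kappa n}\to1.$$
So $n\mathrm P(W_l>CLa_n)\to0$, which is (T).

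Suppose that (W) fails in piece $j$, and take $h=h_*$. By Lemma 1(b), (A.13) and monotonicity, $v_N\ge\kappa$ along a sequence of powers of 2. Apply (A.11) with
$$c=c_*,\qquad\delta=1/4,\qquad v=(1+\delta^4/2)v_N,\qquad y=\max(\sqrt v,\sqrt{P_0+3}+2).$$
Then $z$ stays in a compact subset of $[1,\infty)$. By (A.12) and $NK(a_N)\to0$, the probability $\mathrm P(F_N(c_*)>\sqrt{P_0+3}+1)$ is bounded away from zero along this sequence.

Choose $n$ with $n_j=N$. Lemma 5(c) gives $F_N(c_*)\le\sqrt{P_0+3}+o_p(1)$ on $\{\hat m=m\}$. This contradicts statement 1. ∎

**Proof of Theorem 3.** Under (S), $\eta_n=o(\sqrt{\log n})$ a.s. By (A.13), $\rho<\infty$ implies $\sigma_j(h)\le C|h|^2$ for all $j$ and $h$, while $\rho=\infty$ implies $\sigma_j(h_*)=\infty$ for some $j$.

(a) For $N=2^r$, consider the paths $u\mapsto S_j((0,uN])/a_N$ on $[0,1]$. Apply Lemma 7(a) to coordinate vectors and to indicators of dyadic intervals. Almost surely, the oscillation of the paths on a dyadic interval of length $\delta$ has upper limit at most $C\sqrt\delta$. Hence $M_n=O(a_n)$, and every subsequence of paths has a further subsequence that converges uniformly to a continuous path $F$.

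Apply Lemma 7(a) to a countable dense family of pairs $(c,h)$. By continuity, almost surely every such limit satisfies
$$\Big|\int c\,d(h^{\mathrm T}F)\Big|\le\sqrt{\rho\,d_{j,k}}\tag{A.14}$$
for all $h\in\mathcal D_{j,k}$ and all step functions $c$ with $\int c^2=1$.

Suppose that $(\hat m,\hat p)\ne(m,p)$ infinitely often. For each such $n$, let $N$ be the least power of 2 with $N\ge n$. In Lemma 5(b), pass to a subsequence along which $j$ and $k$ are constant, and along which $h$, the intervals divided by $N$, and the paths converge. Then $Z_j/\sqrt{\log n}$ converges to an integral of the form (A.14). Lemma 5(b) shows that this integral is at least $\sqrt{d_{j,k}}$, which contradicts $\rho<1$. The rates follow from Lemma 5(a).

(b) Suppose that (S) fails. By Lemma 1(b), there are a piece $j$ and an index $l$ with $\sum_t\mathrm P(W_l>Ca_t)=\infty$ for every $C$. The terms decrease and the events $\mathcal A_t$ have positive frequency. Summation by parts gives $\sum_t1_{\mathcal A_t}\mathrm P(W_l>Ca_t)=\infty$ a.s. By Lévy's lemma, for every $C$, almost surely $X_t>Ca_t|V_t|$ infinitely often.

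For each such $t$, choose $n$ with $n_j=2t$, so that $a_n\asymp a_t$. If $C$ is large, Lemma 4 gives $\hat m\ne m$ for all but finitely many of these $n$. Lemma 3 then gives $\hat m>m$.

Next let (S) hold with $1<\rho<\infty$. Choose $j$, $k$ and $h\in\mathcal D_{j,k}$ with $\sigma_j(h)>d_{j,k}$. Take $c=c_*$ if $k=0$, and $c=1$ otherwise. On the event that $(\hat m,\hat p)=(m,p)$ eventually, Lemma 5(c) gives $\limsup F_N(c)\le\sqrt{d_{j,k}}$. By Lemma 7(b), this event has probability zero.

Finally let $\rho=\infty$, and choose $j$ with $\sigma_j(h_*)=\infty$. On the same event, Lemma 5(c) for $\pm h_*$ gives $F_N(c_*)=O(1)$. Hence
$$a_NF_N(c_*)-a_{N/2}F_{N/2}(c_*)=h_*^{\mathrm T}\{2S_j((N/4,N/2])-S_j((N/2,N])\}=O(a_N).$$
The step function in this expression vanishes near 0. So Lemma 7(b) again shows that the event has probability zero.

(c) Here $H$ is bounded, so $\rho=0$ and $\mathrm E|s_t|^2<\infty$. Stout's theorem gives $M_n=O(\sqrt{n\log\log n})$, and Lemma 1(c) gives $b_n=o(\sqrt n)$. Apply Lemma 5(a). ∎

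**Proof of Corollary 1.** Necessity follows from Theorem 3(b). Conversely, let $f(r)$ be nonincreasing and comparable to $\mathrm E(X_t\wedge2^r)^2/r$. Condition (S) gives $\sum f(r)/r<\infty$, and monotonicity then gives $f(r)\log r\to0$. By Lemma 1(b) and (A.13), $\rho=0$. ∎

**Proof of Theorem 4.** Put $\Gamma_n^2=n+\sum_{t\le n}X_t^2$. Since $\bar X$ has a positive limit, $w_n\asymp\Gamma_n^2/n$. The moment assumption gives $\max_{t\le n}X_t=o(n/\sqrt{\log n})$ and $\sum_{t\le n}X_t1\{X_t>\sqrt n\}=O(n/\sqrt{\log n})$ a.s. Hence
$$\Gamma_n\sqrt{\log n}=o(n)\quad\text{a.s.}\tag{A.15}$$
The idea is to centre the score at the parameter of a truncated model, with a truncation level that depends on the sample.

*Step 1: bounds uniform in the level.* Fix a piece, and let $N=2^r$ be the least power of 2 with $N\ge n$. For $x\in\{1,2,4,\dots,N\}$, let $\theta(x)$ have coordinates $\mathrm E(W_l\wedge x)$ for $l\le p$, and zero otherwise. Let $g_t$ be $1$, or $R_t$, or a coordinate of $V_t/\theta(x)^{\mathrm T}V_t$. Then $|g_t|\le CR_t$ uniformly in $x$.

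Stop the martingale $\sum g_te_t'$ just before $\sum R_t^{32}\xi_t$ exceeds $CN$. For large $C$, Lemma 1(a) and the ergodic theorem show that eventually this does not happen by time $N$. Burkholder's inequality, applied conditionally, gives
$$\mathrm E_{t-1}|e_t'|^{32}\le C\{(\xi_tH(x))^{16}+\xi_tH(x)x^{30}\}.$$
Applied to the stopped martingale, it then bounds the 32nd moment of the maximum by $C\{\sqrt{NH(x)}+x\}^{32}$. Use Markov's inequality and a union bound over the $r+1$ levels. Almost surely, for large $r$ and all these $x$,
$$\max_{k\le N}\Big|\sum_{t\le k}g_te_t'\Big|\le r^{1/8}\{\sqrt{NH(x)}+x\}.\tag{A.16}$$

Next fix $l$, and consider the first $\lceil\kappa N\rceil$ times $t\ge1$ at which $V_{t,l}\ge1$. For small $\kappa$, these times eventually all lie in $(0,n_j]$. The corresponding $W_{t,l,1}$ are i.i.d. copies of $W_l$, and $W_{t,l,1}\le X_t$.

Suppose that $\kappa N\,\mathrm E(W_l\wedge x)^2\ge24x^2\log r$. By Chernoff's bound, the sum of the variables $(W_{t,l,1}\wedge x)^2$ falls below half its mean with probability at most $r^{-3}$. So almost surely, for large $n$ and all levels $x$,
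$$NH(x)\le C(\Gamma_n^2+x^2\log r).\tag{A.17}$$

*Step 2: the random level.* Let $x\ge1$ be the least power of 2 that bounds all the $W_{t,l,i}$ entering $X_{1,j},\dots,X_{n_j,j}$. Then $x\le2\Gamma_n\le N$ eventually. Put $\tilde\theta_j=\theta(x)$. Every value in the support of each $W_l$ eventually appears, so $\tilde\theta_j\to\theta_j$ a.s. Moreover,
$$X_{t,j}-\tilde\theta_j^{\mathrm T}V_{t,j}=e_t'\qquad\text{for }1\le t\le n_j.$$
By (A.16) and (A.17), each sum $\sum_Bg_te_t'$ with $B\subset(0,n_j]$ is $O(\Gamma_n\log^{1/4}n)$. The boundary terms contribute $O(\Gamma_n)$ to the gradients. By (A.15), $w_n\log n=o(\Gamma_n\sqrt{\log n})$. Therefore
$$\Delta_n=o(\Gamma_n\sqrt{\log n})=o(n),$$
and Lemma 3 applies. Lemma 2(b) also gives $\sum_BQ_t=O(|B|+\Gamma_n\log^{1/4}n)$ for $B\subset(0,n_j]$.

*Step 3: comparison.* Let $A$ be a fitted segment attached to $j$. Step 2, Lemma 3 and (A.1) give $\nabla L_A(\tilde\theta_j)=o(\Gamma_n\sqrt{\log n})$. By (A.4) and (A.5),
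$$L_A(\hat\theta_A)-L_A(\tilde\theta_j)\le C|\nabla L_A(\tilde\theta_j)|^2/n=o(w_n\log n).$$
For each $j$, merge the segments attached to $j$, and give the union the order $p_j$ and the parameter $\tilde\theta_j$. This increases the likelihood term of (4.1) by at most $o(\log n)$. If $(\hat m,\hat p)\ne(m,p)$, it decreases the penalty by at least $\frac12\log n-O(1)$, which is impossible for large $n$.

The remaining claims follow from Lemma 3 and the proof of Theorem 1. ∎

## References

Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. *J. Time Ser. Anal.* 37, 291–314.

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8, 261–275.

Bardet, J.-M., Kengne, W. and Wintenberger, O. (2012). Multiple breaks detection in general causal time series using penalized quasi-likelihood. *Electron. J. Stat.* 6, 435–477.

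Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 672–688.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Davis, R. A., Hancock, S. A. and Yao, Y.-C. (2016). On consistency of minimum description length model selection for piecewise autoregressions. *J. Econometrics* 194, 360–368.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. *J. Amer. Statist. Assoc.* 101, 223–239.

Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. *Electron. J. Stat.* 7, 381–411.

Ding, J., Xiang, Y., Shen, L. and Tarokh, V. (2017). Multiple change point analysis: fast implementation and strong consistency. *IEEE Trans. Signal Process.* 65, 4495–4510.

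Dion, J.-P., Gauthier, G. and Latour, A. (1995). Branching processes with immigration and integer-valued time series. *Serdica Math. J.* 21, 123–136.

Diop, M. L. and Kengne, W. (2021). Piecewise autoregression for general integer-valued time series. *J. Statist. Plann. Inference* 211, 271–286; arXiv:1911.00989.

Einmahl, U. and Li, D. (2005). Some results on two-sided LIL behavior. *Ann. Probab.* 33, 1601–1624.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. B* 41, 190–195.

Kühn, C. (2001). An estimator of the number of change points based on a weak invariance principle. *Statist. Probab. Lett.* 51, 189–196.

Latour, A. (1998). Existence and stochastic structure of a non-negative integer-valued autoregressive process. *J. Time Ser. Anal.* 19, 439–455.

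Lebreton, J.-D., Burnham, K. P., Clobert, J. and Anderson, D. R. (1992). Modeling survival and testing biological hypotheses using marked animals. *Ecol. Monogr.* 62, 67–118.

Sheng, D. and Wang, D. (2023). Change-points analysis for generalized integer-valued autoregressive model via minimum description length principle. arXiv:2307.00466.

Sheng, D. and Wang, D. (2024). Inference for multiple change-points in generalized integer-valued autoregressive model. arXiv:2404.13834.

Stout, W. F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* 41, 2158–2160.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* 6, 181–189.
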